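# Sharp Depth Exponents and Logarithms in the Sample Complexity of Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider networks of depth $t$ and width $d$ with a strongly bounded activation, whose weights have bounded spectral norm and lie within Frobenius distance $R$ of reference matrices. The multicover method bounds their generalization gap on $m$ examples by $\sqrt{dR^2/m}\,\log^{t+2}(Rdm)$, times a constant that depends on $t$. We determine the correct logarithmic factor and the correct power of the depth. At constant depth, and for $1\le R\le d^{1/2-\eta}$, we find the worst-case gap up to a constant factor for every $m$. For large $m$ it is $\sqrt{dR^2/m}\,\log d$. When the depth grows and the layers are normalized, the sample complexity is $\tilde O(t^2dR^2)$ for sigmoid, tanh, softplus, Swish and GELU, and $\tilde O(t^3dR^2)$ for every strongly bounded activation. For networks with biases, both depth exponents are optimal.

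## 1 Introduction

Norm-based bounds can show that a network generalizes from fewer examples than it has parameters. Daniely & Granot (2019) proved such a bound for constant-depth networks with analytic activations. If the inputs have norm at most $\sqrt d$, the spectral norms are $O(1)$, and each matrix is within Frobenius distance $R$ of a fixed reference, then $\tilde O(dR^2)$ examples suffice. The paper *A Multicover Approach to Neural Networks Sample Complexity*, cited below as [MC], obtained this result through a generalization of covering numbers. For bounded $\ell^\infty$-Lipschitz losses, its main theorem (Theorem 3.12) bounds the expected generalization gap by

$$C_t\sqrt{\frac{dR^2}{m}}\,\log^{t+2}(Rdm). \tag{1}$$

This bound is exponential in the depth even when no layer expands distances. At constant depth it leaves open how many logarithms are needed. We address both questions with upper bounds and matching lower bounds.

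**The logarithms.** Fix the depth and a nonconstant strongly bounded activation. Let $1\le R\le d^{1/2-\eta}$ and $N_0=dR^2\log d$. We show that for $m\ge N_0$ the worst-case gap is, up to a constant factor,

$$\sqrt{\frac{N_0}{m}\,\log\min\Big\{d,\frac{2m}{N_0}\Big\}}.$$

Thus $\log^{t+2}(Rdm)$ in (1) can be replaced by $\log d$, and by nothing of smaller order once $m\ge d^2$.

**The depth.** Suppose that the activation has Lipschitz constant $1$ and that the spectral norms are at most $1+1/t$. We show that the sample complexity is $\tilde O(t^2dR^2)$ for every nonlinear activation that [MC] lists as strongly bounded, and that the exponent $2$ is optimal for each of them. Over all strongly bounded activations the optimal exponent is $3$. It is attained by $x-\frac12\tanh^3x$. The upper bounds hold with or without biases, while these two lower bounds use biases.

The upper bounds rest on a variant of multicover in which the finite set is replaced by a probability measure. We call it a *soft multicover*. Its main property is that one entropy budget pays for all scales of a chaining argument together. The depth lower bounds come from running a local decoder for Reed–Muller codes inside a normalized network.

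Proofs that are not given in the main text are in Appendix A.

### 1.1 Smoothness and layerwise induction

We first explain informally where the exponents come from. The induction in [MC] multiplies the logarithm of the multicovering number by at least $\log(dm)$ at every activation. We instead add complex Gaussian noise to the weights of the whole network. This creates no bias as long as the preactivations stay in a strip where the activation is holomorphic, and one union bound keeps all of them there.

Two scales then matter. The first is the width $a$ of the strip in which $t$ layers do not amplify noise. The second is the typical size $\mu$ of the input-dependent part of a neuron. The sample complexity will be about $t^2dR^2(1+\mu/a)^2$.

Near the origin, the $t$-fold iterate of $\tanh$ is close to $x/\sqrt{1+2tx^2/3}$. It bends at scale $t^{-1/2}$, and it also shrinks signals to that scale, so $a\approx\mu\approx t^{-1/2}$. For softplus both scales are constant. The function $x-\frac12\tanh^3x$ bends small signals as $\tanh$ does, but it lets large signals through. Here $a\approx t^{-1/2}$ and $\mu\approx1$, which gives the third power of $t$.

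## 2 Soft Multicover

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The elementwise product is $\odot$. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Logarithms are natural. Unless stated otherwise, constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the activation. In this section they are universal.

Let $\mathbb R^{k,m}$ be the space of sequences $\mathbf x=(\mathbf x^1,\dots,\mathbf x^m)$ of vectors in $\mathbb R^k$. For a random element $E$ of this space put

$$\|E\|_*=\Big(\frac1m\sum_{i=1}^m\mathbb E\|E^i\|_\infty^2\Big)^{1/2}.$$

Fix functions $\ell_1,\dots,\ell_m:\mathbb R^k\to[0,1]$ that are $1$-Lipschitz w.r.t. $\|\cdot\|_\infty$, and write $\ell(\mathbf x)=(\ell_i(\mathbf x^i))_{i\le m}$. With $\xi$ uniform in $\{\pm1\}^m$, let

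$$\mathrm{Rad}(\mathcal X)=\frac1m\,\mathbb E\sup_{\mathbf x\in\mathcal X}\langle\xi,\ell(\mathbf x)\rangle .$$

### 2.2 Basic definitions

By Lemma 3.1 of [MC], a finite set is a multicover of $\mathcal X$ exactly when it supports an estimator of every point of $\mathcal X$. The law of such an estimator has small relative entropy to the uniform measure on the set. This motivates the following definition.

**Definition 2.1.** A random $Y\in\mathbb R^{k,m}$ is a *$(\sigma,\delta)$-estimator* of $\mathbf x$ if it can be realized as $\mathbf x+U+E$, where $\|E\|_*\le\delta$ and every entry $u$ of $U$ satisfies $\mathbb Ee^{\lambda u}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

A probability measure $P$ on $\mathbb R^{k,m}$ is a *$(\kappa,\sigma,\delta)$-soft multicover* of $\mathcal X$ if every $\mathbf x\in\mathcal X$ has a $(\sigma,\delta)$-estimator whose law $Q_{\mathbf x}$ satisfies $\mathrm{KL}(Q_{\mathbf x}\|P)\le\kappa$.

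### 2.3 Some preliminary lemmas

**Lemma 2.2.** *Let $Y_1,\dots,Y_\nu$ be independent $(\sigma,\delta)$-estimators of $\mathbf x_1,\dots,\mathbf x_\nu$. Then*

$$\Big\|\frac1\nu\sum_{u=1}^\nu(Y_u-\mathbf x_u)\Big\|_*\le\frac{\beta}{\sqrt\nu}+\delta,$$

*where $\beta=C\sigma\sqrt{\log(2k)}$ and $C$ is universal.*

**Lemma 2.3.** *If $\mathbf w\in\mathbb R^m$ is a bounded function of a random variable $Z$, then $\mathbb E\langle\xi,\mathbf w\rangle\le\sqrt{2I(\xi;Z)\,\mathbb E\|\mathbf w\|^2}$.*

**Lemma 2.4.** *Place $m$ independent uniform signs in $n$ bins, independently and uniformly. Let $S_b$ be the sum in bin $b$. Then $\frac1m\sum_b\mathbb E|S_b|\ge(1+3m/n)^{-1/2}$.*

### 2.4 Soft multicover and chaining

Ordinary chaining over $K$ scales would cost a factor of $K$. The next theorem pays only $\sqrt K$.

**Theorem 2.5.** *Let $\mathcal X\subset\mathbb R^{k,m}$ be finite and have a $(\kappa,\sigma,\delta)$-soft multicover, where $\kappa,\delta>0$. Let $\beta$ be as in Lemma 2.2. For every $\varepsilon\ge\delta$,*

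$$\mathrm{Rad}(\mathcal X)\lesssim\sqrt{\frac\kappa m\Big(1+\beta^2\log\big(2+\tfrac\beta\varepsilon\big)\Big)}+\varepsilon\min\Big\{1,\sqrt{\frac{\log|\mathcal X|}m}\Big\}.$$

*Proof.* Let $X=X(\xi)$ attain the supremum in $\mathrm{Rad}(\mathcal X)$. Draw $Y\sim Q_X$, conditionally independent of all other variables given $X$. Then

$$I(X;Y)\le\mathbb E\,\mathrm{KL}(Q_X\|P)\le\kappa.$$

Let $K\ge0$ be the least integer with $\beta4^{-K}\le\varepsilon$, and put $\varepsilon_j=4^{K-j}\varepsilon$. For $0\le j\le K$ we have $\varepsilon_j\ge\max\{\beta4^{-j},\delta\}$. If $K\ge1$, we also have $\varepsilon_j\le4\beta4^{-j}$.

*The chain.* We construct $Z_0,\dots,Z_K$ in order and set $Z_{K+1}=X$. Suppose $Z_{<j}$ has been constructed. Call a random $V\in\mathbb R^{k,m}$ *admissible* if it is generated from $(X,Z_{<j})$ with fresh randomness and $\|V-X\|_*\le\varepsilon_j$. For example, $X$ is admissible. Let $\iota_j$ be the infimum of $I(Y;V\mid Z_{<j})$ over admissible $V$. Choose an admissible $V_j$ with

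$$I(Y;V_j\mid Z_{<j})\le\iota_j+\frac{\kappa}{K+1}.$$

Put $\nu=16^j$. Draw $X_1,\dots,X_\nu$ independently from the conditional law of $X$ given $(V_j,Z_{<j})$. Then draw $Y_u\sim Q_{X_u}$ independently, and let $Z_j$ be their average. We have

$$Z_j-X=\frac1\nu\sum_u(Y_u-X_u)+\frac1\nu\sum_u(X_u-V_j)+(V_j-X).$$

Each pair $(X_u,V_j)$ has the law of $(X,V_j)$. Applying Lemma 2.2 conditionally on the $X_u$ therefore gives

$$\|Z_j-X\|_*\le\beta4^{-j}+\delta+2\varepsilon_j\le4\varepsilon_j. \tag{2}$$

*The information in the chain.* Given $Z_{<j}$, the sequence $X\to V_j\to(Y_u)_u\to Z_j$ is a Markov chain. Given $(V_j,Z_{<j})$, the $Y_u$ are independent and have the conditional law of $Y$. Hence

$$I(X;Z_j\mid Z_{<j})\le16^j\,I(Y;V_j\mid Z_{<j}). \tag{3}$$

By (2), $\|Z_{j+1}-X\|_*\le\varepsilon_j$. So the conditional law of $Z_{j+1}$ given $(X,Z_{<j})$ defines an admissible variable at step $j$. It follows that

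$$\iota_j\le I(Y;Z_{j+1}\mid Z_{<j})\le I(Y;Z_j\mid Z_{<j})+I(Y;Z_{j+1}\mid Z_{\le j}).$$

By the chain rule, $\sum_{j=0}^K\iota_j\le2I(Y;Z_{\le K+1})=2I(Y;X)\le2\kappa$. With (3), this yields

$$\sum_{j=0}^K16^{-j}I(X;Z_j\mid Z_{<j})\le3\kappa.$$

Put $H_j=I(X;Z_{\le j})$. The chain rule and a geometric sum give $\sum_{j=0}^K16^{-j}H_j\le4\kappa$.

*Summation.* Write

$$\ell(X)=\ell(Z_0)+\sum_{j=1}^{K}\big(\ell(Z_j)-\ell(Z_{j-1})\big)+\big(\ell(X)-\ell(Z_K)\big).$$

We have $I(\xi;Z_{\le j})\le H_j$ and $I(\xi;X,Z_K)\le\min\{m,\log|\mathcal X|\}$. Lemma 2.3 and (2) show that

$$\sqrt m\,\mathrm{Rad}(\mathcal X)\lesssim\sqrt{H_0}+\beta\sum_{j=1}^K4^{-j}\sqrt{H_j}+\varepsilon\sqrt{\min\{m,\log|\mathcal X|\}}.$$

By Cauchy–Schwarz the sum is at most $\sqrt{4\kappa K}$. Finally, $H_0\le4\kappa$ and $K\lesssim\log(2+\beta/\varepsilon)$. $\square$

## 3 Soft Multicover for Neural Networks Sample Complexity

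### 3.1 Strongly bounded activations

Following Daniely & Granot (2019), $\rho:\mathbb R\to\mathbb R$ is *strongly bounded* if there is a $B$ with $\|\rho^{(n)}\|_\infty\le n!B^n$ for all $n\ge1$. Throughout, $\rho$ is strongly bounded and is normalized so that $\|\rho'\|_\infty=1$. Any nonconstant activation can be normalized by moving a constant factor into the next weight matrix. Named activations are understood to be rescaled in this way.

**Definition 3.1.** The activation $\rho$ has *scales $(a,\mu)$ at depth $t$*, where $0<a\le1$, if the following hold.

1. It extends holomorphically to a neighborhood of the strip $|\mathrm{Im}\,z|\le a$, and $|\rho'|\le1+1/t$ on this strip.
2. There is a concave nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(v)\le v$ and $|\rho(x)-\rho(y)|^2\le\psi(|x-y|^2)$ for all real $x,y$, such that the numbers $\mu_l=\sqrt{\psi^{\circ l}(1)}$ satisfy $\frac1t\sum_{l=0}^{t-1}\mu_l\le\mu$.

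We call $\rho$ *peaked* if $\limsup_{|x|\to\infty}|\rho'(x)|<1$ and $\rho'''\ne0$ wherever $|\rho'|=1$.

**Lemma 3.2.** *There are constants $c,C>0$, depending only on $\rho$, such that at every depth $t$:*

1. *$\rho$ has scales $(c/\sqrt t,\,1)$.*
2. *If $\rho$ is peaked, it has scales $(c/\sqrt t,\,C/\sqrt t)$. Sigmoid, tanh, Swish and GELU are peaked.*
3. *Softplus has scales $(1,1)$.*

### 3.2 A soft multicover for networks

Fix layer dimensions $d_0,\dots,d_t\le d$, and let $k=d_t$ be the number of outputs. Inputs satisfy $\|\mathbf x\|\le\sqrt d$. Fix reference matrices $W^0_l$ and radii $r>0$ and $R\ge1$. Let $\mathcal H$ be the class of maps $\mathbf x\mapsto\mathbf z_t$ defined by

$$\mathbf z_1=W_1\mathbf x+\mathbf b_1,\qquad\mathbf z_l=W_l\,\rho(\mathbf z_{l-1})+\mathbf b_l,$$

where

$$\|W_l-W_l^0\|\le r,\qquad\|W_l-W_l^0\|_F\le R,\qquad\|\mathbf b_l\|_\infty\le dt.$$

The subclass $\mathcal H_0$ with zero biases is the class studied in [MC]. Suppose that $\rho$ has scales $(a,\mu)$ at depth $t$, and put

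$$s=\max\{1,\ r+\max_l\|W_l^0\|\},\qquad\Gamma=2dtRs^t,\qquad N=s^{2t}\,t^2dR^2\Big(1+\frac\mu a\Big)^2\log\Gamma .$$

We first separate the part of each layer that does not depend on the input. Let $\mathbf o_l$ be the value of $\mathbf z_l$ at the zero input. Then

$$\mathbf g_0=\mathbf x,\qquad\mathbf z_l=\mathbf o_l+W_l\mathbf g_{l-1},\qquad\mathbf g_l=\rho(\mathbf z_l)-\rho(\mathbf o_l). \tag{4}$$

We have $\|\mathbf o_1\|\le d^{3/2}t$ and $\|\mathbf o_l\|\le s\|\mathbf o_{l-1}\|+s|\rho(0)|\sqrt d+d^{3/2}t$. Hence $\|\mathbf o_l\|\le C\Gamma^2$.

Let $\mathcal O$ be the set of all tuples $(\mathbf o_l)_l$ obeying this bound, and let $\mathcal W$ be the set of allowed weight tuples. For $\theta\in\Theta=\mathcal W\times\mathcal O$, let $f_\theta(\mathbf x)=\mathbf z_t$ be defined by (4). These functions include all of $\mathcal H$.

For every $\theta\in\Theta$ and $0\le l<t$,

$$\|\mathbf g_l\|\le s^l\mu_l\sqrt d. \tag{5}$$

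Indeed, this holds for $l=0$. Induction, Jensen's inequality, and concavity together with $\psi(0)=0$ give

$$\|\mathbf g_l\|^2\le d\,\psi\big(\|W_l\mathbf g_{l-1}\|^2/d\big)\le d\,\psi(s^{2l}\mu_{l-1}^2)\le ds^{2l}\mu_l^2 .$$

In particular, $\|f_\theta(\mathbf x)\|\le C_0\Gamma^2$ for a constant $C_0$.

Changing one block of parameters at a time shows that

$$\|f_\theta(\mathbf x)-f_{\theta'}(\mathbf x)\|\le s^t\sum_l\big(\sqrt d\,\|W_l-W_l'\|+2\|\mathbf o_l-\mathbf o_l'\|\big)\lesssim\Gamma\|\theta-\theta'\|.$$

The set $\Theta$ has dimension at most $\Gamma^2$ and diameter $O(\Gamma^3)$. By the volume bound, for each $\varepsilon\le1$ there is a product set $\Theta_\varepsilon=\mathcal W_\varepsilon\times\mathcal O_\varepsilon\subset\Theta$ whose functions approximate every $f_\theta$ uniformly within $\varepsilon$, with

$$\log|\Theta_\varepsilon|\lesssim\Gamma^2\log(\Gamma/\varepsilon),\qquad\log|\mathcal O_\varepsilon|\lesssim td\log(\Gamma/\varepsilon). \tag{6}$$

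**Lemma 3.3.** *Fix inputs $\mathbf x_1,\dots,\mathbf x_m$ and let $\delta=\Gamma^{-2}$. The set $\mathcal X=\{(f_\theta(\mathbf x_i))_{i\le m}:\theta\in\Theta_\delta\}$ has a $(\kappa,\sigma,\delta)$-soft multicover with $\kappa\lesssim N$ and $\sigma^2\le1/\log\Gamma$.*

*Proof.* Let $\sigma^2=a^2/(C_1\log\Gamma)$ for a large constant $C_1$. Put

$$G_l=2e\,s^t(\mu_{l-1}+a)\sqrt d,\qquad G=\sum_{l=1}^tG_l,\qquad\tau_l^2=\frac{\sigma^2}{G_lG}.$$

Given $\theta=(W,\mathbf o)\in\Theta_\delta$, form $\tilde W_l$ by adding independent noise to every entry of $W_l$. The real and imaginary parts of the noise are independent $\mathcal N(0,\tau_l^2)$ variables.

Run (4) on $\mathbf x_i$ with the parameters $(\tilde W,\mathbf o)$. If all hidden preactivations lie in the strip $|\mathrm{Im}\,z|\le a$ and $\|\mathrm{Re}\,\mathbf z_t\|_\infty\le C_0\Gamma^2+1$, set $Y^i=\mathrm{Re}\,\mathbf z_t$. Otherwise set $Y^i=0$. Thus $Y$ is a fixed function of $(\tilde W,\mathbf o)$.

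Let $P$ be the law of this function when $W=W^0$ and $\mathbf o$ is uniform in $\mathcal O_\delta$. By data processing, the law of $Y$ has relative entropy to $P$ at most

$$\log|\mathcal O_\delta|+\sum_l\frac{R^2}{2\tau_l^2}=\log|\mathcal O_\delta|+\frac{R^2G^2}{2\sigma^2}\lesssim N .$$

It remains to show that $Y$ is an estimator. Generate the noise in $t$ consecutive phases. In phase $l$, which lasts for time $\tau_l^2$, the entries of the $l$-th matrix perform independent planar Brownian motions and the other matrices stay fixed. Fix $i$. Stop when some preactivation on the input $\mathbf x_i$, including an output coordinate, first moves to distance $a$ from its initial real value. Until then all preactivations are in the strip.

Consider phase $l$ before stopping. The vector $\tilde{\mathbf g}_{l-1}$ entering layer $l$ is constant during the phase. By (5), its norm is at most $(s^{l-1}\mu_{l-1}+2a)\sqrt d$. The matrices of later layers have not yet been perturbed, so their norms are at most $s$.

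Each preactivation in layer $l$ or above is a holomorphic function of the $l$-th matrix. Its gradient has the form $\mathbf u\,\tilde{\mathbf g}_{l-1}^\top$ with $\|\mathbf u\|\le((1+1/t)s)^{t-l}$. The Frobenius norm of the gradient is therefore at most $G_l$.

Holomorphic functions are harmonic, so Itô's formula has no drift term. The real and imaginary parts of each stopped preactivation are thus continuous martingales, with total quadratic variation at most $\sum_l\tau_l^2G_l^2=\sigma^2$. The exponential martingale inequality and a union bound show that the probability of stopping is at most $4dt\,e^{-a^2/(8\sigma^2)}$.

Let $U^i$ be the real part of the stopped output, minus $f_\theta(\mathbf x_i)$. The bound on the quadratic variation gives $\mathbb Ee^{\lambda u}\le e^{\lambda^2\sigma^2/2}$ for each entry $u$ of $U^i$. If no stopping occurs, then $Y^i=f_\theta(\mathbf x_i)+U^i$. In every case, $E^i=Y^i-f_\theta(\mathbf x_i)-U^i$ satisfies $\|E^i\|_\infty\lesssim\Gamma^2$. Hence $\|E\|_*^2\lesssim\Gamma^{5-C_1/8}$. Since $\Gamma\ge2$, a large enough $C_1$ gives $\|E\|_*\le\delta$. $\square$

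### 3.3 Sample complexity of neural networks

For a loss $\ell:\mathbb R^k\times\mathcal Y\to[0,1]$, a distribution $\mathcal D$ and a sample $S$, the representativeness is

$$\mathrm{rep}_{\mathcal D}(S,\mathcal H)=\sup_{h\in\mathcal H}\big(\ell_{\mathcal D}(h)-\ell_S(h)\big),$$

where $\ell_{\mathcal D}$ and $\ell_S$ are the expected and empirical losses. Let $\mathrm{Rep}_m(\mathcal H)$ be the supremum of $\mathbb E_{S\sim\mathcal D^m}\mathrm{rep}_{\mathcal D}(S,\mathcal H)$ over label spaces, distributions, and losses that are $1$-Lipschitz w.r.t. $\|\cdot\|_\infty$. The quantity bounded by (1) is $\mathrm{Rep}_m(\mathcal H_0)$.

**Theorem 3.4.** *For all $d,t,m$,*

$$\mathrm{Rep}_m(\mathcal H)\lesssim\sqrt{\frac Nm\Big(1+\frac{\log(2k)}{\log\Gamma}\,\log\min\Big\{\Gamma,\,2+\frac mN\Big\}\Big)}.$$

*In particular, $\mathrm{Rep}_m(\mathcal H)\lesssim\sqrt{N/m}$ for networks with one output.*

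*Proof.* By symmetrization (Shalev-Shwartz & Ben-David, 2014, Lemma 26.2), it suffices to bound $\mathrm{Rad}$ of the outputs of $\{f_\theta\}$ on an arbitrary sample.

First replace $\Theta$ by $\Theta_\delta$, with $\delta=\Gamma^{-2}$. Ordinary chaining along the sets $\Theta_{2^{-j}\delta}$, together with (6), bounds the cost by a constant times

$$\frac1{\sqrt m}\sum_{j\ge0}2^{-j}\delta\,\Gamma\sqrt{\log(2^j\Gamma/\delta)}\lesssim\frac1{\sqrt m}.$$

Now apply Theorem 2.5 to the set $\mathcal X$ of Lemma 3.3, with $\varepsilon=\max\{\delta,\sqrt{N/m}\}$. We have $\beta^2\lesssim\log(2k)/\log\Gamma\le1$, and so

$$\log(2+\beta/\varepsilon)\lesssim\log\min\{\Gamma,2+m/N\}.$$

Since $\delta\sqrt{\log|\mathcal X|}\lesssim1$, the last term in Theorem 2.5 is $O(\sqrt{N/m})$. $\square$

At constant depth this bound is exact.

**Theorem 3.5.** *Fix $\rho$, $t\ge1$, $r>0$ and $\eta\in(0,1/2)$, and let hidden constants depend on them. Let $d$ be sufficiently large, $1\le R\le d^{1/2-\eta}$ and $N_0=dR^2\log d$. Then for every $m$,*

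$$\sup\mathrm{Rep}_m(\mathcal H_0)\asymp\sup\mathrm{Rep}_m(\mathcal H)\asymp\sqrt{\frac{N_0}{N_0+m}\,\log\min\Big\{d,\,2+\frac m{N_0}\Big\}}.$$

*The suprema are over layer dimensions at most $d$ and reference matrices of norm at most $1$.*

The upper bound follows from Theorem 3.4, Lemma 3.2(1) and the trivial bound $\mathrm{Rep}_m\le1$. It holds equally for any constant bound on the reference norms. The lower bound is proved in Appendix A.3.

**Theorem 3.6.** *Let $\|W_l^0\|\le1$, $r=1/t$ and $1\le R\le d$. Put $p=2$ if $\rho$ is peaked or is softplus, and $p=3$ otherwise.*

1. *For all $d,t,m$,*
$$\mathrm{Rep}_m(\mathcal H)\lesssim\sqrt{\frac{t^{p}\,dR^2\,\log(2dt)\log(2k)}{m}}.$$
2. *Suppose that $\rho$ is peaked, is softplus, or is $\rho_*(x)=x-\frac12\tanh^3x$. For every $\eta>0$ there are infinitely many depths $t$ with the following property. Whenever $d\ge t^9R^4$, there are layer dimensions and reference matrices as above such that, for every $m$,*
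$$\mathrm{Rep}_m(\mathcal H)\gtrsim\min\Big\{1,\sqrt{\frac{t^{p-\eta}\,dR^2}{m}}\Big\}.$$

Item 1 follows by substituting Lemma 3.2 into Theorem 3.4, since $s^t\le e$. Item 2 is proved in Appendix A.4.

The derivative $\rho_*'=1-\frac32\tanh^2\operatorname{sech}^2$ is bounded on a complex strip, so $\rho_*$ is strongly bounded by Cauchy's estimates. On the real line $\rho_*'$ takes values in $[5/8,1]$, equals $1$ at the origin, and tends to $1$ at infinity. Thus $p=3$ for $\rho_*$.

## 4 Related Work

Table 1 compares norm-based bounds in the setting of this paper.

*Table 1: Examples sufficient for constant accuracy, with inputs of norm $\sqrt d$ and $s^t=O(1)$.*

| Paper | Bound | Scope |
|---|---|---|
| Bartlett et al. (2017) | $\tilde O(t^3d^2R^2)$ | Lipschitz activations with $\rho(0)=0$ |
| Neyshabur et al. (2018) | $\tilde O(t^3d^2R^2)$ | ReLU, zero references |
| Shamir (2026) | $\tilde O(td^2R^4)$ | Lipschitz activations with $\rho(0)=0$, zero references, one output |
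| Daniely & Granot (2019); [MC] | $C_t\,dR^2\log^{O(t)}(dR)$ | strongly bounded activations |
| This paper | $O(t^3dR^2\log(dt))$ | strongly bounded activations |
| This paper | $O(t^2dR^2\log(dt))$ | sigmoid, tanh, softplus, Swish, GELU |

The closest results are those of Daniely & Granot (2019) and [MC]. The use of estimators to describe a network comes from them. Shamir (2026) points out the exponential depth dependence of the former. Shamir's own bound does not depend on the width, and the $d^2$ in the table comes from rescaling the inputs. For two-layer networks with nonzero references, Daniely & Granot (2024) treat all elementwise Lipschitz activations, and Magen & Shamir (2023) give size-independent bounds for smooth ones.

Several ingredients have earlier sources. Gaussian perturbation of the weights is standard in PAC-Bayes analysis, as in Neyshabur et al. (2018). Removing bias with imaginary noise appears in Stefanski (1989). The polynomial decay of signals in critically scaled networks is familiar from work on random initialization (Hayou et al., 2019).

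Lemma 2.3 is a form of the inequality of Russo & Zou (2016). Chaining with mutual information is due to Asadi et al. (2018). Resampling from a posterior also appears in rate–distortion approaches to majorizing measures, for example in Pathak & Zhivotovskiy (2026). The gain from $K$ to $\sqrt K$ in Theorem 2.5 is modeled on the ellipsoid theorem (Talagrand, 2014).

In the lower bounds, the idea of a loss that reads a string from the position of one coordinate follows Magen & Shamir (2023). Decoding Reed–Muller codes along lines is classical. Briët et al. (2012) used locally decodable codes to produce extremal examples in the geometry of normed spaces.

## 5 Future Directions

Our lower bounds use many outputs. We do not know whether the factor $\log d$ in the sample complexity is needed for one output, and we have not determined the exact logarithms when $R$ is close to $\sqrt d$. The depth lower bounds use biases and, except for softplus, lose a factor $t^\eta$. It would be interesting to remove these restrictions, and to find the depth exponent of every strongly bounded activation. As in [MC], the upper bounds do not cover ReLU.

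## A Omitted Proofs

### A.1 Preliminary lemmas

*Proof of Lemma 2.2.* Realize the decompositions $Y_u=\mathbf x_u+U_u+E_u$ independently. Each entry of $\frac1\nu\sum_uU_u$ is subgaussian with variance proxy $\sigma^2/\nu$. The largest of $k$ such entries in absolute value has second moment $O(\sigma^2\log(2k)/\nu)$. The triangle inequality gives $\|\frac1\nu\sum_uE_u\|_*\le\delta$. $\square$

*Proof of Lemma 2.3.* Under the product of the laws of $\xi$ and $Z$, the variable $\exp(\lambda\langle\xi,\mathbf w\rangle-\lambda^2\|\mathbf w\|^2/2)$ has mean at most $1$. The Donsker–Varadhan inequality gives

$$\lambda\,\mathbb E\langle\xi,\mathbf w\rangle\le I(\xi;Z)+\lambda^2\,\mathbb E\|\mathbf w\|^2/2.$$

Optimize over $\lambda>0$. $\square$

*Proof of Lemma 2.4.* Put $\nu=m/n$. Then $\mathbb ES_b^2=\nu$ and $\mathbb ES_b^4\le\nu+3\nu^2$. By Hölder's inequality,

$$\mathbb E|S_b|\ge(\mathbb ES_b^2)^{3/2}(\mathbb ES_b^4)^{-1/2}\ge\nu(1+3\nu)^{-1/2}.\qquad\square$$

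### A.2 Strongly bounded activation functions

*Proof of Lemma 3.2.* For items 1 and 3 take $\psi(v)=v$.

*Item 1.* The Taylor series extend $\rho$ to the strip $|\mathrm{Im}\,z|<1/B$. Uniformly in $x\in\mathbb R$ and $|y|\le1/(2B)$,

$$\rho'(x+iy)=\rho'(x)+iy\rho''(x)+O(y^2).$$

The first term is real and the second is imaginary. Hence $|\rho'(x+iy)|\le1+O(y^2)$, and $a=c/\sqrt t$ works.

*Item 3.* For softplus, $\rho'(z)=1/(1+e^{-z})$. When $|\mathrm{Im}\,z|<\pi/2$ we have $\mathrm{Re}\,e^{-z}>0$, so $|\rho'(z)|\le1$.

*Item 2.* The value of $a$ comes from item 1. The set $F=\{x\in\mathbb R:|\rho'(x)|=1\}$ is nonempty and compact, and it consists of nondegenerate maxima of $|\rho'|$. So $F$ is finite, and

$$|\rho'(x)|\le1-c_1\min\{1,\mathrm{dist}(x,F)^2\}.$$

At least half of an interval of length $u$ lies at distance at least $u/(4|F|)$ from $F$. Integrating, we find $c_2\in(0,1)$ with

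$$|\rho(x+u)-\rho(x)|\le u\,(1-c_2\min\{1,u^2\}).$$

We may therefore take $\psi(v)=v-c_2v^2/(1+v)$, which is concave and increasing. For $0<v\le1$ we have $1/\psi(v)\ge1/v+c_2/2$. Thus $\mu_l^2\le1/(1+c_2l/2)$, and the average of the $\mu_l$ is $O(t^{-1/2})$.

For sigmoid and tanh, the derivative vanishes at infinity and has a unique, nondegenerate maximum. Before normalization, the second derivatives of Swish, $x/(1+e^{-x})$, and of GELU are

$$\frac{e^{-x}}{(1+e^{-x})^2}\big(2-x\tanh(x/2)\big)\qquad\text{and}\qquad\frac{e^{-x^2/2}}{\sqrt{2\pi}}(2-x^2).$$

Both have only simple zeros and are negative for large $x$. The first derivatives tend to $0$ at $-\infty$ and to $1$ at $+\infty$, so their maxima exceed these limits. Both activations are therefore peaked. The same holds for $\beta$-Swish with $\beta>0$, by scaling. All these functions are strongly bounded, because their derivatives are bounded on a complex strip. $\square$

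### A.3 The lower bound at constant depth

*Proof of the lower bound in Theorem 3.5.* Let $b=\lfloor\frac\eta2\log_2d\rfloor$. Let $K\ge1$ be the largest integer with

$$16^{K-1}\le\min\{d^{\eta/2},\,1+m/N_0\}.$$

Then $K\asymp\log\min\{d,2+m/N_0\}$.

For each scale $0\le h<K$, reserve $n_h=\lfloor R^2\rfloor16^h$ blocks of $2^b$ coordinates, all disjoint. This uses at most $2R^2d^\eta\le d$ coordinates. Put $\varepsilon_h=c\,4^{-h}/\sqrt K$ for a small constant $c$.

A *pattern* is a vector $\mathbf v\in\mathbb R^d$ that vanishes outside the blocks and has exactly one nonzero entry, equal to $\pm\varepsilon_h$, in each block of scale $h$. Every pattern satisfies $\|\mathbf v\|\le cR$. Identify the positions in a block with $\{\pm1\}^b$. The positions of the nonzero entries at scale $h$ then spell a string $w_h(\mathbf v)\in\{\pm1\}^{n_hb}$, which can be chosen freely.

*The networks.* The function $\varrho=\rho^{\circ(t-1)}$ is analytic and nonconstant. Choose $u_0\in(0,1/2)$ with $\varrho'(u_0)\ne0$. Take $c$ small enough that $|\varrho'|\gtrsim1$ on $[u_0-c,u_0+c]$. Set

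$$W_1^0=u_0\sqrt{2/d}\;\mathbf 1\mathbf e_d^\top,\qquad W_l^0=I\quad(l\ge2),\qquad\mathbf x_j=\sqrt{d/2}\,(\mathbf e_j+\mathbf e_d)\quad(j<d).$$

Given patterns $\mathbf v_1,\dots,\mathbf v_{d-1}$, let $\Delta$ have columns $\sqrt{2/d}\,\mathbf v_j$, followed by a zero column. The network with $W_1=W_1^0+\Delta$ and $W_l=I$ for $l\ge2$ maps $\mathbf x_j$ to $\varrho(u_0\mathbf 1+\mathbf v_j)$.

We have $\|\Delta\|_F\le\sqrt2cR\le R$. A $d\times d$ matrix with independent centered entries bounded by $\zeta$ has expected norm $O(\zeta\sqrt d)$ (Vershynin, 2018, Theorem 4.4.5). Give the nonzero entries of $\Delta$ random signs. It follows that, for any prescribed strings, some choice of signs has $\|\Delta\|=O(c)$. This is at most $r$ for small $c$.

*The loss.* For $\pi=(\pi_h)_{h<K}$ with $\pi_h\in[n_hb]$, define

$$F_\pi\big(\varrho(u_0\mathbf 1+\mathbf v)\big)=\sum_{h<K}\varepsilon_h\,w_h(\mathbf v)_{\pi_h}.$$

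Suppose the strings of two patterns first differ at scale $h$. Their $\ell^\infty$ distance is then at least $\varepsilon_h$, while the values of $F_\pi$ differ by at most $3\varepsilon_h$. So $F_\pi$ is $O(1)$-Lipschitz and $O(1)$-bounded. By McShane's extension theorem and truncation, it extends to $\mathbb R^d$ with the same bounds.

For a label $(\pi,\xi)$ with $\xi=\pm1$, let $\ell(\mathbf z,(\pi,\xi))=\frac12-c'\xi F_\pi(\mathbf z)$. For a small constant $c'$, this loss is $1$-Lipschitz and takes values in $[0,1]$.

Let $\mathcal D$ choose $j$, $\pi$ and $\xi$ independently and uniformly. Every network has expected loss $1/2$. Given the sample, choose each bit $w_h(\mathbf v_j)_i$ to agree in sign with the sum of $\xi$ over the examples that have input $\mathbf x_j$ and $\pi_h=i$.

At scale $h$ there are $(d-1)n_hb\asymp16^hN_0$ pairs $(j,i)$. Lemma 2.4 and the bound $16^h\le1+m/N_0$ give

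$$\mathbb E\,\mathrm{rep}_{\mathcal D}(S,\mathcal H_0)\gtrsim\sum_{h<K}\varepsilon_h\Big(1+\frac m{16^hN_0}\Big)^{-1/2}\gtrsim\sqrt{\frac{K}{1+m/N_0}}.\qquad\square$$

### A.4 The lower bounds in the depth

We prove Theorem 3.6(2). Say that pairs $(\mathbf x_i,b_i)_{i\le L}$, each consisting of an input and an output coordinate, are *$\gamma$-shattered* if for every $w\in\{\pm1\}^L$ some $h\in\mathcal H$ satisfies $w_ih(\mathbf x_i)_{b_i}\ge\gamma$ for all $i$.

Suppose this holds with $\gamma\le1/2$. Draw $i$ and a sign $\xi$ uniformly, use the label $(b_i,\xi)$, and take the loss $\frac12-\xi\,\mathrm{clip}_{[-\gamma,\gamma]}(z_{b_i})$. Lemma 2.4 gives

$$\mathrm{Rep}_m(\mathcal H)\ge\gamma(1+3m/L)^{-1/2}.$$

It therefore suffices to shatter $\Omega(t^{p-\eta}dR^2)$ pairs with constant margin.

#### A.4.1 Two kinds of neurons

If $\rho$ is softplus or $\rho_*$, then for a suitable constant $c_\rho$,

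$$\rho(t+v)-t+c_\rho=v+O(e^{-t})\qquad(|v|\le1).$$

We call a neuron that applies this map *linear*.

If $\rho$ is peaked or is $\rho_*$, there is a point $x_0$ with $|\rho'(x_0)|=1$ and $\rho'''(x_0)\ne0$. Since $|\rho'|\le1$,

$$\phi(v):=\rho'(x_0)\big(\rho(x_0+v)-\rho(x_0)\big)=v-c_0v^3+O(v^4)$$

for some $c_0>0$. We call a neuron that applies $\phi$ *cubic*.

We build networks from these neurons, using matrices of norm at most $2$ and biases of size $O(\sqrt d)$. Such a network becomes a $\rho$-network after we flip the signs of fixed columns and change the biases. The new biases are $O(t\sqrt d)$, which is at most $dt$ for large $d$. The norms of the matrices and of their perturbations do not change.

**Lemma A.1.** *There is a $v_*\in(0,1/2]$ such that for $0<|v|\le v_*$ and $T\ge1$, the iterate $v_T=\phi^{\circ T}(v)$ has the sign of $v$ and satisfies*

$$v_T^{-2}=v^{-2}+2c_0T+O(\sqrt T),$$

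$$\sqrt{2c_0T}\,v_T=\mathrm{sign}(v)+O\Big(\min\Big\{1,\frac1{Tv^2}\Big\}+\frac1{\sqrt T}\Big).$$

*Proof.* For small $v\neq 0$, the map $\phi$ preserves the sign and satisfies

$$\phi(v)^{-2}=v^{-2}+2c_0+O(|v|)\ge v^{-2}+c_0.$$

Thus $v_l^2\le1/(c_0l)$, and summing the errors proves the first formula. Put $w=\sqrt{2c_0T}\,|v_T|$. Then $w\le\sqrt2$, so $|w-1|\le\min\{1,2|w^{-2}-1|\}$. The second formula now follows from the first. $\square$

A stack of cubic neurons thus acts as a threshold at small amplitude. Sums of thresholds give any Lipschitz function.

**Lemma A.2.** *Let $M$ be a sufficiently large integer, let $0<\alpha\le1$, and let $g:[-M,M]\to[-M,M]$ be $1$-Lipschitz. There is a network of cubic neurons, with width $2M^2$, with $\lceil M^6/(2c_0\alpha^2)\rceil$ hidden layers, and with matrices of norm at most $1$, that maps*

$$\alpha y\ \longmapsto\ \alpha M^{-3}\big(g(y)+O(1/M)\big)\qquad(|y|\le M).$$

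*Proof.* For $-M^2<j\le M^2$ let $\lambda_j=\frac12\big(g(\frac jM)-g(\frac{j-1}M)\big)$. Then $|\lambda_j|\le1/(2M)$ and

$$g(y)=g(-M)+\sum_j\lambda_j\big(1+\mathrm{sign}(y-j/M)\big)+O(1/M).$$

The first affine map sends $\alpha y$ to $\big(\alpha(y-j/M)/M^2\big)_j$. Its matrix has norm $\sqrt2/M$, and its outputs have absolute value at most $2/M\le v_*$. The hidden layers are joined by identity matrices. By Lemma A.1, the last neuron with index $j$ holds

$$\alpha M^{-3}\Big(\mathrm{sign}(y-j/M)+O\big(\min\{1,(My-j)^{-2}\}+M^{-3}\big)\Big).$$

The error terms in the parentheses sum to $O(1)$ over $j$. Read out with the weights $(\lambda_j)_j$, which have norm at most $1$, and with the bias $\alpha M^{-3}\big(g(-M)+\sum_j\lambda_j\big)$. $\square$

#### A.4.2 Storing vectors in the weights

Only the first $T$ layers will differ from their references. Each has $d'$ *address* neurons and $D\le d/2$ *signal* neurons, where $d'$ is a power of two in $(d/4,d/2]$. Their reference matrices are identities.

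Let $\mathbf a_1,\dots,\mathbf a_J\in\{\pm1\}^{d'}$, with $J<d'$, be rows of a Hadamard matrix that are orthogonal to $\mathbf 1$. Let $\mathsf A$ be the matrix with these rows. The address part of an input is $\gamma_0\mathbf a_j$. After $l$ layers it has the form $\gamma_l\mathbf a_j+\gamma_l'\mathbf 1$, with coefficients that do not depend on $j$. There are two cases.

- For softplus and $\rho_*$ we use linear address neurons and $\gamma_0=1/2$. Then $\gamma_l\gtrsim1$ for $l\le t$.
- For peaked $\rho$ we use cubic address neurons and $\gamma_0=v_*$. Then $\gamma_l\gtrsim t^{-1/2}$ for $l\le t$, by Lemma A.1.

Given a $D\times J$ matrix $\mathsf Y$ and $\alpha>0$, place

$$\Delta_{l+1}=\frac{\alpha}{T\gamma_ld'}\,\mathsf Y\mathsf A\qquad(0\le l<T)$$

in the block of layer $l+1$ that leads from address neurons to signal neurons. On address $j$, each layer then adds $\alpha/T$ times column $j$ of $\mathsf Y$ to the signal before applying the activation. If $\|\mathsf Y\|^2\le3D$, then

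$$\|\Delta_{l+1}\|^2\lesssim\frac{\alpha^2D}{T^2\gamma_l^2d},\qquad\|\Delta_{l+1}\|_F^2\le J\,\|\Delta_{l+1}\|^2. \tag{7}$$

The next lemma supplies many such matrices.

**Lemma A.3.** *Let $\mathcal I$ be a finite set. Let $\mathcal M\subset\{\pm1\}^{\mathcal I}$ be closed under negation, with $|\mathcal M|\ge2^{3|\mathcal I|/4}$. Let $w\mapsto\mathbf y_w\in\mathbb R^n$ be an odd map on $\mathcal M$ with $\|\mathbf y_w\|^2\le n$. Let $J\ge2$, and let $D\ge J^2n$ be a multiple of $n$.*

*For an array $(w_{bj})_{b\le D/n,\,j\le J}$ of elements of $\mathcal M$, let column $j$ of $\mathsf Y$ be the concatenation over $b$ of the vectors $\mathbf y_{w_{bj}}$. Then the arrays with $\|\mathsf Y\|^2\le3D$ realize every sign pattern on some set of at least $JD|\mathcal I|/(10n)$ positions $(b,j,i)$.*

*Proof.* Choose the $w_{bj}$ independently and uniformly. The diagonal entries of $\mathsf Y^\top\mathsf Y$ are at most $D$. Each off-diagonal entry is a sum of $D/n$ independent centered terms bounded by $n$. So the off-diagonal part has expected squared Frobenius norm at most $J^2Dn\le D^2$. By Markov's inequality, at least half of the arrays have $\|\mathsf Y\|^2\le3D$.

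Let $L=JD|\mathcal I|/n\ge4$ be the number of positions. We have found at least $2^{3L/4-1}\ge2^{L/2}$ arrays. This exceeds $\sum_{i\le L/10}\binom Li$, so the Sauer–Shelah lemma applies. $\square$

*Proof of Theorem 3.6(2) for softplus.* Let $t$ be large. Take $T=t-1$, $D=\lfloor d/2\rfloor$ and $J=\lfloor t^2R^2\rfloor$. Use Lemma A.3 with $n=|\mathcal I|=1$, $\mathcal M=\{\pm1\}$ and $\mathbf y_w=w$. If $\alpha$ is a small enough constant, (7) gives $\|\Delta_l\|\le1/t$ and $\|\Delta_l\|_F\le R$.

Let the signal neurons be linear and start at zero, and let the last layer output them. On address $j$, output $b$ equals $\alpha w_{bj}+O(te^{-t})$. Hence $\Omega(t^2dR^2)$ pairs are $(\alpha/2)$-shattered. $\square$

#### A.4.3 Reading small signals

In the remaining cases we store bits at amplitude about $t^{-1/2}$. A code lets the network combine many small entries into one output of constant size.

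Let $q$ be a large power of two, let $v$ be a fixed positive integer, and put $n=q^v$. Index $\mathbb R^n$ by $\mathbb F_q^v$, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Define

$$\chi_i(\omega)=(-1)^{\mathrm{Tr}\langle\omega,i\rangle},\qquad H_{\omega,i}=n^{-1/2}\chi_i(\omega).$$

The matrix $H$ is symmetric and orthogonal. For every $\mathbf c\in\mathbb R^n$,

$$H(\chi_i\odot H\mathbf c)=\mathbf c(i+\cdot). \tag{8}$$

**Lemma A.4.** *There are a set $\mathcal I\subset\mathbb F_q^v$ of size $\lfloor q/(2v)\rfloor^v$, a set $\mathcal M\subset\{\pm1\}^{\mathcal I}$ closed under negation with $|\mathcal M|\ge2^{|\mathcal I|-1}$, and an odd map $w\mapsto\mathbf c_w\in\{\pm1\}^n$ on $\mathcal M$, such that $\|H\mathbf c_w\|_4^4\le6n$ and*

$$w(i)=\prod_{\lambda\in\mathbb F_q\setminus\{0\}}\mathbf c_w(i+\lambda x)\qquad(i\in\mathcal I,\ x\ne0). \tag{9}$$

*Proof.* Let $f$ be a uniformly random polynomial in $v$ variables over $\mathbb F_q$ of degree at most $q-2$. Let $\mathbf c=(-1)^{\mathrm{Tr}f}$. We have $\sum_{\lambda\in\mathbb F_q}\lambda^j=0$ for $0\le j\le q-2$. So $f$ sums to zero on every line, and the product of $\mathbf c$ over every line is $1$.

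Let $\mathcal I=F^v$ for a set $F\subset\mathbb F_q$ of size $\lfloor q/(2v)\rfloor$. By interpolation, $\mathbf c|_{\mathcal I}$ is uniformly distributed. Any four values can be interpolated with degree at most three, so the entries of $\mathbf c$ are four-wise independent uniform signs. Hence $\mathbb E\|H\mathbf c\|_4^4\le3n$.

By Markov's inequality, at least half of all $w\in\{\pm1\}^{\mathcal I}$ are restrictions of some $\mathbf c$ with $\|H\mathbf c\|_4^4\le6n$. Let $\mathcal M$ be the set of these $w$. Adding a constant of trace $1$ to $f$ negates $\mathbf c$. So $\mathcal M$ is closed under negation, and the extensions can be chosen with $\mathbf c_{-w}=-\mathbf c_w$. $\square$

*Proof of Theorem 3.6(2) for peaked $\rho$ and for $\rho_*$.* Fix an integer $u\ge100$ with $\eta(2u+37)>152$. Let $q$ be a power of two that is sufficiently large in terms of $u$ and $\rho$. Set

$$\alpha=q^{-u},\qquad M=q^5,\qquad T=q^{2u-20},\qquad n=q^{2u+38}.$$

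Apply Lemma A.4 with $v=2u+38$. Let $\mathbf y_w$ be $H\mathbf c_w$ with each entry clipped to $[-M/4,M/4]$. This map is odd and satisfies $\|\mathbf y_w\|^2\le n$. The fourth-moment bound gives

$$\|\mathbf y_w-H\mathbf c_w\|\le10\sqrt n/M. \tag{10}$$

Divide the signal neurons into blocks of size $n$, and let all of them be cubic. For $j\le J$ and $i\in\mathcal I$, the input $\mathbf x_{j,i}$ has address $j$ and holds $\alpha M\chi_i/4$ in every block. Its entries lie in $[-1,1]$, so its norm is at most $\sqrt d$. Store an array $(w_{bj})$ as in Section A.4.2. We follow block $b$ on the input $\mathbf x_{j,i}$, and write $w=w_{bj}$.

*Loading.* During the first $T$ layers the signal has absolute value at most $\alpha M/2$ in each entry, because $|\phi(z)|\le|z|$. Each activation changes an entry by $O(\alpha^3M^3)$, and $T\alpha^3M^3=\alpha/M$. The block therefore ends at

$$\alpha\big(\mathbf y_w+M\chi_i/4+O(1/M)\big),$$

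with the error measured entrywise. The address neurons are now discarded.

*Multiplying by $\chi_i$.* For $|y|\le M/4$ and $\chi=\pm1$ we have $|y+M\chi/4|-M/4=\chi y$. Apply Lemma A.2 to every entry, with $g(y)=|y|-M/4$. This takes $\Theta(q^{2u+30})$ layers, and the output scale is $\alpha_1=\alpha M^{-3}=q^{-u-15}$. By (10), the result is within Euclidean distance

$$O(\alpha_1\sqrt n/M)=O(1/q)$$

of the ideal vector $\alpha_1\,\chi_i\odot H\mathbf c_w$.

*Decoding.* We describe the remaining layers on this ideal vector. Let $S$ be the matrix that sums over each of the $n'=(n-1)/(q-1)$ lines through the origin, omitting the origin. Its rows have disjoint supports, so $\|q^{-1/2}SH\|\le1$. By (8), applying $q^{-1/2}SH$ gives one number

$$\alpha_1q^{-1/2}\sum_{\lambda\ne0}\mathbf c_w(i+\lambda x)$$

for each line, where $x$ spans the line.

Apply Lemma A.2 to each of these numbers, with $q$ in place of $M$ and with scale $\alpha_1q^{-1/2}$. Take $g$ to be the piecewise linear function with $g(q-1-2h)=(-1)^h$ for integers $h$. It is $1$-Lipschitz, and it maps the sum of $q-1$ signs to their product. This step takes $\Theta(q^{2u+37})$ layers. By (9), each line returns

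$$q^{-u-37/2}\big(w(i)+O(1/q)\big).$$

Output $b$ is the sum of these $n'$ values divided by $\sqrt{n'}$. Since $n'\ge q^{2u+37}$, its product with $w(i)$ is at least $1-O(1/q)$.

All matrices in the last two stages have norm at most $1$, and this remains true when adjacent affine maps are merged. We take them as reference matrices. The decoder is thus $1$-Lipschitz, so replacing the ideal vector by the actual one changes the output by $O(1/q)$. We conclude that

$$w_{bj}(i)\,h(\mathbf x_{j,i})_b\ge\tfrac12\qquad\text{for all }b,j,i, \tag{11}$$

where $h$ is the function computed by the network. Its depth is $t\asymp q^{2u+37}$, which does not depend on $d$ or $R$.

*Norms and counting.* Choose

$$J=\lfloor t^pR^2\rfloor,\qquad D=n\lfloor dq^{-152}/n\rfloor.$$

We have $d\ge t^9R^4$ and $n\asymp qt$. Hence $D\asymp dq^{-152}$, $D\ge J^2n$ and $J<d'$. The later layers have width at most $2M^2D\le d$.

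In both cases $\gamma_l^2\gtrsim t^{p-3}$. Also $\alpha^2t^3/T^2\asymp q^{151}$. For every array with $\|\mathsf Y\|^2\le3D$, (7) therefore gives

$$\|\Delta_l\|^2\lesssim\frac1{q\,t^p},\qquad\|\Delta_l\|_F^2\lesssim\frac{R^2}q.$$

Since $p\ge2$, these networks belong to $\mathcal H$ for large $q$.

By Lemma A.3 and (11), at least $JD|\mathcal I|/(10n)$ pairs are $\frac12$-shattered. The ratio $|\mathcal I|/n$ is bounded below in terms of $u$, so this number is at least $c_u\,q^{-152}\,t^pdR^2$. By the choice of $u$, it exceeds $t^{p-\eta}dR^2$ for all large $q$. $\square$
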